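\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exact Efficiency with High Probability\\ in Large Truthful Markets without a Deficit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a market with both producers and consumers, no mechanism is in general incentive compatible, individually rational, free of deficit and efficient at every profile of utilities. This paper shows that in two classes of markets with $N$ agents, the conflict can be confined to an event of probability $O(1/N)$, and that this order is optimal.

For the double auction with unit bids, we construct a prior-free mechanism that is always dominant-strategy incentive compatible, ex-post individually rational and free of deficit. If equally many buyers and sellers draw independent values from a common density on $[0,1]$ that is bounded above and away from zero, it makes \emph{every} efficient trade with probability $1-O(1/N)$.

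For strongly concave multi-period utilities with known bounds on slope and curvature, the same holds at every profile whose gains from trade exceed a given multiple of $N$, provided the operator has a reserve to cover imbalances. The reserve may have any fixed unit cost, is always paid for out of revenue, and is unused when the outcome is efficient. Without a reserve, a variant is always efficient, and is individually rational for all agents with probability $1-O(1/N)$. Neither mechanism needs the market power balance condition of Ma and Kumar. Both extend to Linear-Quadratic-Gaussian agents with private parameters. There, truth-telling is an ex-post equilibrium, and participation and the budget are measured in expectation over the noise.

The main device is a covering code that uses the bids of the other agents to decide whether an agent pays toward the Vickrey-Clarke-Groves deficit.
\end{abstract}

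\section{Introduction}

An Independent System Operator (ISO) has to match generation with consumption using utility functions that only the agents know. Four properties are wanted of its mechanism. Truthful bidding should be a dominant strategy (incentive compatibility, IC). No agent should lose by taking part (individual rationality, IR). The ISO should need no subsidy (budget balance, BB). The allocation should maximize social welfare (efficiency, EF). The Vickrey-Clarke-Groves (VCG) mechanism \cite{vickrey,groves} has all of these except BB, and in general the four are incompatible \cite{gl,ms}.

The usual response is to give up a little efficiency, by dropping a trade or by separating the buying and selling prices. Ma and Kumar \cite{mk} ask instead for all four properties at once. They multiply the first term of the VCG payment by a factor $c$, and show that a suitable $c$ exists under a Market Power Balance (MPB) condition, which rules out negligible and dominant agents. Two difficulties remain. The right $c$ depends on the private utilities, and they leave open how the ISO could find it without being manipulated. Also, in the simplest quadratic market the condition fails with probability tending to one (Example \ref{ex}).

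We ask how often the four properties can hold together in a single mechanism that does not know the utilities. Our mechanisms begin with a lottery, which may be drawn in public before bidding. Three of the properties are required for \emph{every} outcome of the lottery and \emph{every} profile. This is what makes the question difficult. A budget that balances only on average could be had by running a revenue-raising market with small probability and VCG otherwise.

Our first result concerns the double auction with unit bids. We give a prior-free mechanism that is always IC, IR and BB and never forgoes more than $M$ trades. Suppose that $n\ge M$ buyers and $n$ sellers have independent values with a common density on $[0,1]$, bounded above and away from zero. Then the mechanism is exactly efficient with probability $1-O(1/M)$, which is $1-O(1/n)$ for $M=n$. By comparison, McAfee's double auction \cite{mcafee} is inefficient with a probability that does not tend to zero.

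The second result concerns strongly concave utilities of a vector of quantities, which include the linear-quadratic systems with bounded parameters studied in \cite{mk}. The ISO knows bounds on slope and curvature, where the upper bound on curvature is needed only for a known fixed fraction of the agents. It can also cover an imbalance from a reserve with an arbitrary fixed unit cost. Our mechanism is always IC, IR and BB, counting the cost of the reserve. At every profile with gains from trade at least $\delta N$, for a design parameter $\delta>0$, it is exactly efficient with probability $1-O(1/N)$. If there is no reserve, the roles of EF and IR can be exchanged. This yields a scaled VCG mechanism in which each agent's factor is computed from the bids of the others. Both mechanisms extend to Linear-Quadratic-Gaussian (LQG) agents with private parameters, with ex-post equilibrium in place of dominance, and with IR and BB in expectation over the noise.

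Finally, we show that in each of the two classes there is a market in which every incentive compatible mechanism violates one of the other three properties with probability at least $1/(200N)$, for large $N$.

The idea behind the constructions is as follows. In a large market a few entry fees would cover the VCG deficit. However, an agent's fee cannot depend on its own bid, so fees will sometimes fall on agents who cannot afford them. What the ISO can do is make all these mistakes happen together. Let $R$ be the set of agents who can afford the fee, and charge agent $i$ if $R\setminus\{i\}$ belongs to a sparse family of sets. This test does not use the bid of $i$. All agents outside $R$ test the same set, so it is unlikely that any of them is charged. The agents inside $R$ test different sets, so it is likely that several of them are. The remaining work is to keep the mechanism truthful and solvent when this selection fails.

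Section \ref{rel} reviews related works. Section \ref{det} constructs the sparse family and the mechanisms for static and dynamic deterministic systems. Section \ref{lqg} treats LQG systems. Section \ref{low} proves the lower bound, and Section \ref{con} concludes.

\section{Related Works}\label{rel}

Work on large two-sided markets has mostly measured the welfare that is lost. McAfee \cite{mcafee} obtains IC, IR and BB by giving up at most one trade. Satterthwaite and Williams \cite{sw} and Tatur \cite{tatur} determine the optimal order of the expected loss. Yoon \cite{yoon} adds participation fees to the VCG double auction. Babaioff and Nisan \cite{bn} randomize between VCG and trade reduction, trading expected budget against expected welfare. Segal-Halevi et al.\ \cite{muda} handle multi-unit agents by computing prices from a random sample, a device that we also use. Andreyanov and Sadzik \cite{as} obtain a surplus and near efficiency from prices that rise with the quantity traded, and the taxed market in Section \ref{concave} is of this kind. Le et al.\ \cite{le} study the budget of efficient dominant-strategy trade when participation is required only at the interim stage.

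Concentrating wrong guesses on one rare event is the solution of Ebert's hat puzzle; see \cite{ls}. Aggarwal et al.\ \cite{agg} use a different hat puzzle to derandomize revenue-maximizing auctions. The one-sided structures needed here are the asymmetric covering codes of Cooper et al.\ \cite{cek} and the Tur\'an systems of Pikhurko \cite{pik}. Lemma \ref{code} is an adaptation of their recursive construction. The real-time payments in Section \ref{lqg} are those of the team mechanism of Athey and Segal \cite{athey}, with agents bidding their noises as in \cite{mk}.

We are not aware of an earlier double auction that is always IC, IR and BB and whose probability of exact efficiency tends to one for uniformly distributed values.

\section{Static and Dynamic Deterministic Systems}\label{det}

\subsection{The Market and the Four Properties}

Agent $i\in\{1,\ldots,N\}$ has a private utility function $F_i(u_i)$ of its net consumption $u_i$, with $F_i(0)=0$. The optimal social welfare, or gain from trade, is
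\begin{equation}\label{social}
W:=\max\Big\{\sum_iF_i(u_i):\ \sum_iu_i=0\Big\}.
\end{equation}
Let $H_i$ be the optimal welfare without agent $i$. Under VCG, agent $i$ has net utility $m_i:=W-H_i\ge0$, and the deficit of the ISO is $D:=\sum_im_i-W$.

A mechanism maps bids of utility functions to allocations $u_i$ and payments $p_i$. Unless a reserve is mentioned, it must satisfy $\sum_iu_i=0$.

\begin{defn}
A mechanism is \emph{IC} if truthful bidding is a dominant strategy for each agent. At a given profile, it is \emph{EF} if its allocation solves \eqref{social}, \emph{IR} if $F_i(u_i)-p_i\ge0$ for all $i$, and \emph{BB} if $\sum_ip_i\ge0$.
\end{defn}

As in \cite{mk}, budget balance means the absence of a deficit.

\begin{defn}
A \emph{randomized mechanism} is a lottery over finitely many mechanisms, drawn independently of the bids. It has a property \emph{surely} if every outcome of the lottery has that property at every profile.
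\end{defn}

For any prior on the profiles, some outcome of the lottery is at least as likely to be efficient as the lottery itself. Our results therefore also give deterministic mechanisms when a prior is specified.

\begin{exmp}\label{ex}
Let $F_i(u)=\theta_iu-u^2/2$, with $\theta_i$ independent and uniform on $[0,1]$, and let $\bar\theta$ be their average. The efficient allocation is $u_i=\theta_i-\bar\theta$, and
\[
W=\frac12\sum_i(\theta_i-\bar\theta)^2,\qquad m_i=\frac{N(\theta_i-\bar\theta)^2}{2(N-1)},\qquad D=\frac{W}{N-1}\to\frac1{24}.
\]
A common scaling factor achieves BB and IR exactly when the MPB condition $(N-1)\max_iH_i\le\sum_iH_i$ holds \cite[proof of Theorem 1]{mk}. The condition rearranges to $D\le(N-1)\min_im_i$. With probability tending to one, some $\theta_i$ is within $O(\log N/N)$ of $\bar\theta$, so the right side tends to zero. No scaling factor then works, even for an ISO that knows the profile.
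\end{exmp}

\subsection{Selecting the Agents Who Pay}

\begin{lemma}\label{code}
For all positive integers $r$ and $P$, there is a random family $\C=\C(r,P)$ of sets of agents such that every fixed set $R$ with $|R|\ge r$ satisfies
\[
\Pr[R\in\C]\le\frac{64P}{r},\qquad
\Pr\big[\,|\{i\in R:R\setminus\{i\}\in\C\}|<P\,\big]\le\frac{64P}{r}.
\]
\end{lemma}

\begin{proof}
If $r<48P$, take $\C=\emptyset$. Otherwise let $J\ge1$ be the largest integer with $r2^{-J-1}\ge12P$. Put $t_0=0$, and for $1\le l\le J$ put
\[
n_l=\lceil r2^{-l-1}\rceil,\qquad t_l=t_{l-1}+n_l+1.
\]
Since $r\ge24\cdot2^J$, we have $t_J\le r/2+2J\le r-2$. For each $l$, mark every set of size $t_l$ with probability $12P/n_l$. All marks are independent.

List a set $X$ with $|X|>t_J$ in increasing order of agent index, and let $X[t]$ be its first $t$ members. There are $n_l$ members in positions $t_{l-1}+2,\ldots,t_l$. Say that level $l$ \emph{succeeds} for $X$ if at least $P$ of these members $i$ have $X[t_l+1]\setminus\{i\}$ marked. Put $X$ in $\C$ if, for some $l$, levels $1,\ldots,l-1$ fail for $X$ and $X[t_l]$ is marked. Smaller sets are not in $\C$.

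Fix $R$. The count at level $l$ is binomial with mean $12P$. By Chebyshev's inequality, the level fails with probability at most $12P/(11P)^2<1/8$. Different levels use sets of different sizes and are independent. Hence
\[
\Pr[R\in\C]\le\sum_{l=1}^J8^{1-l}\,\frac{24P\,2^l}{r}\le\frac{64P}{r}.
\]
All levels fail with probability at most $8^{-J}<48P/r$. Otherwise, let $l$ be the first successful level, and let $i$ be one of the at least $P$ members counted there. Removing $i$ leaves the first $t_{l-1}+1$ members of $R$ unchanged, so levels $1,\ldots,l-1$ fail for $R\setminus\{i\}$ too. The first $t_l$ members of $R\setminus\{i\}$ form the marked set $R[t_l+1]\setminus\{i\}$. Thus $R\setminus\{i\}\in\C$.
\end{proof}

\subsection{Static Systems with Unit Bids}\label{unit}

Here $F_i(u_i)=\theta_iu_i$ with $\theta_i\in[0,1]$. A buyer has $u_i\in\{0,1\}$ and a seller has $u_i\in\{-1,0\}$. Rank all agents by their bids, breaking ties by index. If there are $n_s$ sellers, it is efficient to leave the $n_s$ units with the $n_s$ highest ranked agents. Call the agents who trade in this allocation \emph{active}, and let $k$ be the number of trades.

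Denote the buyers' bids by $b_1\ge b_2\ge\cdots$ and the sellers' bids by $s_1\le s_2\le\cdots$. Set $b_{k+1}=0$ if all buyers are active, and $s_{k+1}=1$ if all sellers are active. Put $g:=s_{k+1}-b_{k+1}\ge0$.

\begin{theorem}\label{thmunit}
For every integer $M\ge2$, there is a randomized mechanism for unit bids that uses no prior, is surely IC, IR and BB, and never forgoes more than $M$ of the efficient trades. Moreover:
\begin{enumerate}
\item At every profile with $k\ge4$, it fails to be EF with probability at most
\begin{equation}\label{unitbound}
\frac{512}{k}+\frac{256\,g}{b_{r+1}-b_{k+1}},\qquad\text{where } r:=k-\min\{M,\lfloor k/2\rfloor\}.
\end{equation}
The bound is read as infinite if the denominator is zero.
\item Suppose that $n\ge M$ buyers and $n$ sellers have independent values with a common density that lies between $1/\Lambda$ and $\Lambda$ on $[0,1]$. Then it fails to be EF with probability at most $\kappa\Lambda^2/M$, for an absolute constant $\kappa$.
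\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The mechanism.} Draw the families $\C(r,P)$ for all $r\le N$ and all $P$. Only finitely many can be nonempty. Let $R_j$ be the set of the $j$ highest buyers, and define
\[
P(x):=1+\Big\lceil\frac{kg}{x-b_{k+1}}\Big\rceil\quad\text{for }x>b_{k+1},
\]
with $P(b_{k+1}):=\infty$ and $\C(r,\infty):=\emptyset$. The ISO chooses a number of trades $\nu$. If $k\le3$, then $\nu=\max\{k-1,0\}$. If $k\ge4$, then $k/2\le r\le k-2$, and the first applicable rule below is used:
\begin{itemize}
\item[(i)] $\nu=r$, if $R_r\in\C(r,P(b_r))$;
\item[(ii)] $\nu=k$, if at least $P(b_{r+1})$ members $i$ of $R_{r+1}$ have $R_{r+1}\setminus\{i\}\in\C(r,P(b_{r+1}))$;
\item[(iii)] $\nu=k-1$.
\end{itemize}
The $\nu$ highest buyers and the $\nu$ lowest sellers trade, so at most $M$ trades are forgone. A trading buyer pays the infimum of the bids with which it would trade, and a trading seller receives the corresponding supremum. Other agents pay nothing.

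\emph{IC and IR.} With these payments, it suffices to show that a trading buyer still trades if it raises its bid, and a trading seller still trades if it lowers its bid \cite{myerson}. Such a change keeps the agent active. Furthermore, as long as an agent stays active, its bid does not affect the set of active agents. It therefore does not affect $k$, $r$, $g$ or the function $P(\cdot)$.

An active seller's bid thus has no effect on $\nu$, which settles the case of sellers. The case $k\le3$ is equally immediate. Consider an active buyer when $k\ge4$. If its rank among buyers is at most $r$, it trades. While its rank exceeds $r$, its bid affects neither $R_r$ nor $b_r$, so it does not affect whether (i) applies. If (i) applies, the buyer trades at none of these ranks. If not, it trades at all of them, except possibly the lowest rank $k$. At rank $k\ge r+2$, its bid does not affect (ii). This proves monotonicity.

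\emph{BB.} A buyer bidding below $\max\{b_{k+1},s_k\}$ would be inactive, so each trading buyer pays at least this amount. Each trading seller receives at most $s_{\nu+1}$. If $\nu<k$, then $s_{\nu+1}\le s_k$ and there is no deficit.

Suppose that (ii) is used. At least $P(b_{r+1})-1$ of the buyers counted there belong to $R_r$. Let $i$ be one of them, and suppose that it bids below $b_{r+1}$ while remaining active. The $r$ highest buyers are then $R_{r+1}\setminus\{i\}$, and their lowest bid is $b_{r+1}$. So (i) applies and $i$ does not trade. Hence $i$ pays at least $b_{r+1}$, and
\[
\sum_ip_i\ge\big(P(b_{r+1})-1\big)(b_{r+1}-b_{k+1})-kg\ge0.
\]

\emph{Part 1.} Apply the first bound of Lemma \ref{code} to $R_r$ and the second to $R_{r+1}$. Since $P(b_r)\le P(b_{r+1})$, rule (ii) is used except with probability $128P(b_{r+1})/r$. As $r\ge k/2$, this is at most \eqref{unitbound}.

\emph{Part 2.} We may assume $n\ge32$. Applying the distribution function to all values changes the ratio $g/(b_{r+1}-b_{k+1})$ by a factor of at most $\Lambda^2$. It thus suffices to bound this ratio for uniform values.

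Sort the $2n$ values. The pattern of buyers and sellers in the sorted list is uniformly random, is independent of the spacings, and determines $k$. By Chebyshev's inequality, $n/4\le k\le3n/4$ except with probability $4/n$. On this event, $k-r-1\ge M/32$.

The difference $b_{r+1}-b_{k+1}$ is a sum of at least $k-r$ spacings. Uniform spacings are proportional to independent exponential variables. So, given the pattern, any one spacing divided by this sum has mean at most $1/(k-r-1)$. The number of spacings in $g$ is one plus the lengths of two runs: the buyers just above the middle of the list, and the sellers just below it. Each run has length at least $t$ with probability at most $2^{-t}$, so this number has mean at most $3$. The failure probability is therefore at most $4/n+2048/n+256\Lambda^2\cdot96/M$.
\end{proof}

\subsection{Static and Dynamic Systems with Concave Utilities}\label{concave}

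Now let $u_i$ belong to a real Hilbert space $\U$. For a static market $\U=\mathbb{R}$. For a deterministic dynamic system with horizon $T$, we take $\U=\mathbb{R}^T$, and $F_i(u_i)$ is the utility of the input sequence $u_i$ minus that of the zero input. We make the following assumptions, where $\alpha,\beta,\gamma>0$ are known to the ISO.
\begin{itemize}
\item[(A1)] Each $F_i:\U\to\mathbb{R}\cup\{-\infty\}$ is upper semicontinuous, $F_i(0)=0$, $F_i(u)\le\|u\|$, and $F_i(u)+\frac\alpha2\|u\|^2$ is concave.
\item[(A2)] A known set of at least $\gamma N$ agents is \emph{flexible}: their $F_i$ are finite and have $\beta$-Lipschitz gradients.
\end{itemize}
Bids must satisfy the same assumptions. After a choice of monetary unit, they hold for linear systems with bounded parameters and concave quadratic utilities that are uniformly strictly concave in the input. Agents that are not flexible may have capacity constraints and may be arbitrarily small.

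\begin{defn}
A mechanism \emph{with a reserve of unit cost $L$} may leave an imbalance $\sum_iu_i\ne0$. It is BB if $\sum_ip_i\ge L\|\sum_iu_i\|$. EF still refers to \eqref{social}, so an efficient outcome does not use the reserve.
\end{defn}

Following \cite{mk}, the \emph{Lagrange payment} of an agent is its efficient allocation valued at the Lagrange multiplier of \eqref{social}.

\begin{theorem}\label{thmres}
Assume (A1) and (A2), and fix $L\ge0$ and $\delta\in(0,1]$. There are positive constants $\epsilon,\kappa,N_0$, depending only on $\alpha,\beta,\gamma,L,\delta$, with the following property. For every $N\ge N_0$, every integer $1\le M\le\epsilon N$ and every $f\in(0,\delta/8]$, there is a randomized mechanism with a reserve of unit cost $L$ such that:
\begin{enumerate}
\item It is surely IC, IR and BB, and its imbalance never exceeds $\kappa M$ in norm.
\item At every profile with $W\ge\delta N$, with probability at least $1-\kappa/(fM)$, it is EF and every payment is within $f+\kappa/N$ of the Lagrange payment.
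\end{enumerate}
\end{theorem}

Taking $M=\lfloor\epsilon N\rfloor$ and $f=\delta/8$ gives failure probability $O(1/N)$. Taking $f=N^{-1/2}$ instead makes the payments converge to the Lagrange payments, outside an event of probability $O(N^{-1/2})$. Taking $M$ large but fixed shows that a reserve whose size does not grow with $N$ suffices for any fixed failure probability. A wrong choice of $\delta$ never endangers IC, IR or BB.

The proof uses markets with a quadratic tax. For a price $\lambda\in\U$ and a tax rate $\tau\in[0,1]$, let
\[
\pi_i(\lambda,\tau):=\max_u\Big\{F_i(u)-\frac\tau2\|u\|^2-\langle\lambda,u\rangle\Big\}\ge0.
\]
Let $d_i(\lambda,\tau)$ be the unique maximizer, and write $\pi_i(\lambda):=\pi_i(\lambda,0)$. Comparison with $u=0$ gives $\|d_i(\lambda,\tau)\|\le2(1+\|\lambda\|)/\alpha$. By the standard duality between smoothness and strong convexity, $\pi_i(\cdot,\tau)$ is convex with the $(1/\alpha)$-Lipschitz gradient $-d_i(\cdot,\tau)$. It is $1/(\beta+1)$-strongly convex if $i$ is flexible.

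Suppose a set $G$ of agents has $n_G\ge1$ flexible members. Then $\sum_{i\in G}\pi_i(\cdot,\tau)$ has a unique minimizer $\lambda_G^\tau$. The demands at this price sum to zero, and hence maximize the taxed welfare of $G$ subject to balance. Strong convexity gives
\begin{equation}\label{price}
\|\lambda_G^\tau-\lambda\|\le\frac{\beta+1}{n_G}\Big\|\sum_{i\in G}d_i(\lambda,\tau)\Big\|\quad\text{for all }\lambda\in\U.
\end{equation}
Write $\lambda^\tau$ and $u_i^\tau$ for the price and allocations in the whole market, and $\lambda_{-i}$ for the untaxed price without agent $i$. The efficient allocation is $u^0$, and the Lagrange payment is $\langle\lambda^0,u_i^0\rangle$.

Let $V_i^\tau(z)$ be the largest taxed welfare of the agents other than $i$ when their allocations sum to $z$. The \emph{$\tau$-menu} of agent $i$ offers each $y\in\U$ for the payment
\[
\frac\tau2\|y\|^2+V_i^\tau(0)-V_i^\tau(-y).
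\]
This menu does not depend on the bid of $i$, and it offers $y=0$ for free. The agent's net utility from $y$ is the largest total taxed welfare with $u_i=y$, minus $V_i^\tau(0)$. Its best choice is therefore $u_i^\tau$. Denote the resulting payment by $p_i^\tau$. The $0$-menus form the VCG mechanism.

\begin{lemma}\label{est}
There is $K\ge1$, depending only on $\alpha,\beta,\gamma$, such that for $N\ge2/\gamma$, all profiles, all $i$ and all $\tau,\tau'\in[0,1]$:
\begin{itemize}
\item[(a)] $\|\lambda^\tau\|\le K$ and $\|u_i^\tau\|\le K$;
\item[(b)] $\|\lambda^\tau-\lambda^{\tau'}\|+\|u_i^\tau-u_i^{\tau'}\|\le K|\tau-\tau'|$ and $\|\lambda_{-i}-\lambda^0\|\le K/N$;
\item[(c)] $0\le\langle\lambda^\tau,u_i^\tau\rangle+\frac\tau2\|u_i^\tau\|^2-p_i^\tau\le K\|u_i^\tau\|^2/N$;
\item[(d)] $\pi_i(\lambda^0)\le m_i\le K$;
\item[(e)] $\sum_j\|u_j^\tau\|^2\ge W^2/(KN)$.
\end{itemize}
\end{lemma}

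\begin{proof}
(a) Use \eqref{price} with $\lambda=0$, and then the bound on $d_i$.

(b) The optimality condition for $u_i^{\tau'}$ shows that $u_i^{\tau'}=d_i(\lambda^{\tau'}+(\tau'-\tau)u_i^{\tau'},\tau)$. Hence $d_i(\lambda^{\tau'},\tau)=u_i^{\tau'}+O(|\tau-\tau'|)$. Since $\sum_iu_i^{\tau'}=0$, inequality \eqref{price} with $\lambda=\lambda^{\tau'}$ bounds the change in price. The Lipschitz property of $d_i$ then bounds the change in allocation. For the last claim, apply \eqref{price} to the agents other than $i$. At least $\gamma N/2$ of them are flexible, and their demands at $\lambda^0$ sum to $-u_i^0$.

(c) Weak duality gives
\[
V_i^\tau(0)\le\sum_{j\ne i}\pi_j(\lambda^\tau,\tau)=V_i^\tau(-u_i^\tau)+\langle\lambda^\tau,u_i^\tau\rangle.
\]
For the other direction, divide $u_i^\tau$ equally among the other flexible agents. Their taxed utilities are $(\beta+1)$-smooth and have gradient $\lambda^\tau$ at $u_j^\tau$. So
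\[
V_i^\tau(0)\ge V_i^\tau(-u_i^\tau)+\langle\lambda^\tau,u_i^\tau\rangle-\frac{\beta+1}{\gamma N}\|u_i^\tau\|^2.
\]

(d) This follows from (a), (c) and $m_i=F_i(u_i^0)-p_i^0$.

(e) The vectors $\lambda^0$ and $\lambda^\tau+\tau u_j^\tau$ are supergradients of $F_j$ at $u_j^0$ and $u_j^\tau$. By strong concavity,
\[
\alpha\|u_j^0-u_j^\tau\|^2\le\langle\lambda^\tau+\tau u_j^\tau-\lambda^0,\;u_j^0-u_j^\tau\rangle.
\]
The price terms cancel when we sum over $j$. In the norm of $\U^N$, the Cauchy-Schwarz inequality then gives $\|u^0-u^\tau\|\le\|u^\tau\|/\alpha$. Hence $W\le\sum_j\|u_j^0\|\le\sqrt N(1+1/\alpha)\|u^\tau\|$.
\end{proof}

Different agents see different sets of other bids, so they cannot always be given the same tax rate. The next lemma bounds the cost of this disagreement.

\begin{lemma}\label{mix}
Let $\tau,\tau_1,\ldots,\tau_N\in[0,1]$. Suppose that $(u_i,p_i)=(0,0)$ for the agents in a set $E$, and $(u_i,p_i)=(u_i^{\tau_i},p_i^{\tau_i})$ for the others. Put $\Delta:=|E|+\sum_i|\tau_i-\tau|$. Then $\|\sum_iu_i\|\le K\Delta$, and
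\begin{equation}\label{net}
\sum_ip_i-L\Big\|\sum_iu_i\Big\|\ge\frac\tau2\sum_i\|u_i^\tau\|^2-K_1(1+\Delta),
\end{equation}
where $K_1\ge1$ depends only on $K$ and $L$.
\end{lemma}

\begin{proof}
For $i\notin E$, Lemma \ref{est}(a)--(c) gives $\|u_i-u_i^\tau\|\le K|\tau_i-\tau|$ and
\[
p_i=\langle\lambda^\tau,u_i^\tau\rangle+\frac\tau2\|u_i^\tau\|^2+O\big(|\tau_i-\tau|+1/N\big).
\]
For $i\in E$, the first error is at most $K$ and the second is $O(1)$. Sum over $i$ and use $\sum_iu_i^\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmres}]
\emph{Constants.} Put $c_0=\delta^2/(32K)$. By Lemma \ref{est}(e),
\begin{equation}\label{thick}
\frac12\sum_i\|u_i^\tau\|^2\ge c_0N\quad\text{whenever }W\ge\delta N/4.
\end{equation}
The gradients of the $\pi_i$ are uniformly bounded on bounded sets. So there is $\rho>0$, independent of the profile, such that
\begin{equation}\label{rho}
|\pi_i(\lambda)-\pi_i(\lambda^0)|\le\delta/8\quad\text{whenever }\|\lambda-\lambda^0\|\le2\rho.
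\end{equation}
Set
\[
K_2=\frac{4K}{\delta}+\frac K\rho,\quad K_3=K_1(1+K_2),\quad
\epsilon=\min\Big\{\frac14,\frac{c_0}{8K_1}\Big\},\quad
P=\Big\lceil\frac{K_3}{f}\Big\rceil,\quad r=\Big\lceil\frac{\delta M}{4K}\Big\rceil,
\]
and let $N_0=\max\{2/\gamma,\,4K/\delta,\,2K/\rho,\,2K_3/c_0\}$.

\emph{The mechanism.} Partition the agents uniformly at random into sets $A$, $B$ and $S$, with $|B|=|S|=M$. Independently draw $\C=\C(r,P)$. The agents in $S$ supply a price estimate, those in $B$ may be asked for fees, and those in $A$ are taxed when the fees cannot be relied on.

Let $\mu=\lambda_S^0$, or $\mu=0$ if $S$ has no flexible member. Define
\[
R:=\{i\in B:\pi_i(\mu)\ge\delta/4\}.
\]
An agent $i\in B$ is \emph{charged} if $R\setminus\{i\}\in\C$. This does not depend on its own bid. The profile is \emph{funded} if $R\notin\C$ and at least $P$ members of $R$ are charged. This depends only on the bids in $B\cup S$. At a funded profile every charged agent is in $R$, because $R\setminus\{i\}=R$ for $i\notin R$. Hence \eqref{rho} and Lemma \ref{est}(d) show that
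\begin{equation}\label{afford}
\text{if the profile is funded and }\|\mu-\lambda^0\|\le2\rho,\text{ then }m_i\ge\delta/8\ge f\text{ for every charged }i.
\end{equation}

Let $\phi(w,\lambda)$ be the point of $[0,1]$ nearest to
\[
\max\Big\{3-\frac{4w}{\delta N},\ \frac{\|\lambda-\mu\|}{\rho}-1\Big\}.
\]
Each agent $i$ is offered the $\tau_i$-menu, where $\tau_i$ is chosen as follows.
\begin{itemize}
\item For $i\in A$, take $\tau_i=\phi(H_i,\lambda_{-i})$ if the profile is funded, and $\tau_i=1$ otherwise.
\item For $i\in B\cup S$, take $\tau_i=0$ if $H_i\ge\delta N/4$, and $\tau_i=1$ otherwise.
\end{itemize}
A charged agent with $\tau_i=0$ must either pay the additional fee $f$ or abstain, in which case $(u_i,p_i)=(0,0)$. The ISO gives every agent its best option according to its bid, breaking a tie in favor of paying the fee.

\emph{IC and IR.} An agent's options do not depend on its bid, and they include $(0,0)$.

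\emph{BB.} Define a reference rate by $\tau=\phi(W,\lambda^0)$ if the profile is funded, and $\tau=1$ otherwise. Lemma \ref{est}(b) and (d) give $\sum_{i\in A}|\tau_i-\tau|\le K_2$. Let $E\subseteq B$ be the set of abstaining agents. In Lemma \ref{mix} we always have $\Delta\le K_2+4M$, which proves the bound on the imbalance. There are three cases.

Suppose first that $W<\delta N/4$. Since $H_i\le W$, every $\tau_i$ equals $1$. The allocation is $u^1$, which is balanced. By Lemma \ref{est}(c), the revenue is at least $(\frac12-\frac KN)\sum_i\|u_i^1\|^2\ge0$.

Suppose next that $W\ge\delta N/4$ and $\tau=1$. Even without the fees, \eqref{net} and \eqref{thick} show that the revenue net of the reserve cost is at least
\[
c_0N-K_3-4K_1M\ge c_0N/2-K_3\ge0.
\]

Suppose finally that $\tau<1$. Then the profile is funded, $W>\delta N/2$, and $\|\mu-\lambda^0\|<2\rho$. Since $H_i\ge W-K\ge\delta N/4$, all agents in $B\cup S$ have $\tau_i=0$. By \eqref{afford}, all charged agents pay. Thus $E=\emptyset$ and $\Delta\le K_2+2M\tau$. The net revenue is at least
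\[
\tau(c_0N-2K_1M)-K_3+Pf\ge0.
\]

\emph{EF.} Fix a profile with $W\ge\delta N$. We show that, except with probability $O(1/(fM))$,
\begin{equation}\label{good}
\|\mu-\lambda^0\|\le\rho/2\quad\text{and the profile is funded.}
\end{equation}
By Chebyshev's inequality, $S$ has at least $\gamma M/2$ flexible members except with probability $O(1/M)$. Since $\sum_iu_i^0=0$, the cross terms in $\E\|\sum_{i\in S}u_i^0\|^2$ have a nonpositive sum, so this expectation is at most $MK^2$. Markov's inequality and \eqref{price} now give $\|\mu-\lambda^0\|\le\rho/2$ except with probability $O(1/M)$.

Let $R^*=\{i:\pi_i(\lambda^0)\ge\delta/2\}$. Since $\sum_i\pi_i(\lambda^0)=W\ge\delta N$ and $\pi_i(\lambda^0)\le K$, we have $|R^*|\ge\delta N/(2K)$. By Chebyshev's inequality, $|R^*\cap B|\ge r$ except with probability $O(1/M)$. On these events \eqref{rho} gives $R\supseteq R^*\cap B$, so $|R|\ge r$. The family $\C$ is independent of the partition. By Lemma \ref{code}, the profile is funded except with a further probability $128P/r=O(1/(fM))$.

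When \eqref{good} holds, every agent has $H_i\ge3\delta N/4$ and $\|\lambda_{-i}-\mu\|\le\rho$. Hence every $\tau_i$ is zero, and by \eqref{afford} nobody abstains. The allocation is $u^0$, and each payment is $p_i^0$ or $p_i^0+f$. Lemma \ref{est}(a) and (c) give the estimate on payments.
\end{proof}

If there is no reserve, the same selection of payers can be used within the Groves class.

\begin{theorem}\label{thmgroves}
Under the assumptions of Theorem \ref{thmres}, and with its parameters for $L=0$, there is a randomized mechanism without a reserve that is surely IC, EF and BB. At every profile with $W\ge\delta N$, with probability at least $1-\kappa/(fM)$, it is IR for all agents and every payment is within $f+\kappa/N$ of the Lagrange payment.
\end{theorem}

\begin{proof}
Use the VCG allocation and payments, with two surcharges. Every charged agent pays $f$. If fewer than $P$ agents are charged, every agent in $A$ pays $K_1/|A|$. No agent's surcharge depends on its own bid, so IC and EF hold. By \eqref{net} with all rates zero, the VCG deficit is at most $K_1\le Pf$, so BB holds. When \eqref{good} holds, the agents in $A$ pay no surcharge, and \eqref{afford} gives IR. The payments are then those of Theorem \ref{thmres}.
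\end{proof}

When $H_i>0$, a surcharge $f_i$ amounts to multiplying the term $H_i$ in the VCG payment by $1+f_i/H_i$. Theorem \ref{thmgroves} is thus a scaled VCG mechanism with one factor for each agent. The factors use no market history, and no agent can influence its own. Negligible agents do not have to be merged into aggregators for this guarantee.

\section{Linear Quadratic Gaussian Systems}\label{lqg}

Fix a horizon $T$. The state of agent $i$ evolves as
\[
x_i(t+1)=a_ix_i(t)+b_iu_i(t)+\sigma_iw_i(t),\qquad0\le t\le T-1,
\]
where the $w_i(t)$ are independent standard Gaussian variables, and $w_i(t)$ is observed by agent $i$ after time $t$. Let $J_i(u_i,w_i)$ be the realized utility
\[
\sum_{t=0}^{T-1}\big[q_ix_i^2(t)+r_iu_i^2(t)+v_iu_i(t)\big]
\]
minus its value for the zero input. The \emph{model} $(a_i,b_i,\sigma_i,q_i,r_i,v_i,x_i(0))$ is private. Agents bid their models at the start, and bid their noises as they occur.

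Let $\U$ be the space of square integrable processes in which $u(t)$ is a function of all agents' noises before time $t$, with $\|u\|^2=\E\sum_tu^2(t)$. Put $F_i(u):=\E J_i(u,w_i)$. Then \eqref{social} is the problem of finding the socially optimal feedback law. We write $|\cdot|$ for the Euclidean norm on $\mathbb{R}^T$, and a realized imbalance $z$ costs $L|z|$.

\begin{theorem}\label{thmlqg}
Suppose the models lie in a known bounded set on which $q_i\le0$ and $r_i\le\bar r<0$. Then Theorems \ref{thmres} and \ref{thmgroves} hold for LQG agents, in a suitable monetary unit, with the following changes.
\begin{enumerate}
\item Dominance is replaced by ex-post equilibrium. For every outcome of the lottery and every profile of models, bidding the true model and noises is a best response when the others do so.
\item IR, BB and the estimate on payments refer to expectations over the noise, and the imbalance is measured in the norm of $\U$.
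\end{enumerate}
\end{theorem}

\begin{proof}
The state trajectory is its zero-input value plus a bounded linear function of the input. So $F_i$ is quadratic on $\U$, its gradient at zero and its Hessian are uniformly bounded, and it is $2|\bar r|$-strongly concave. After rescaling money, (A1) and (A2) hold with $\gamma=1$.

Apply the mechanism of either theorem to the model bids. This determines the rates $\tau_i$, the fees or surcharges $f_i$, and the abstaining agents. Represent each $u^\tau$ by causal functions of the noises that sum to zero at every noise path. An abstaining agent receives and pays nothing. It continues to bid its noises, which cannot affect its net utility. Given the noise bids $\hat w$, any other agent $i$ receives the component $y_i$ of $y:=u^{\tau_i}(\hat w)$ and pays
\[
f_i+V_i^{\tau_i}(0)+\frac{\tau_i}2\sum_j|y_j|^2-\sum_{j\ne i}J_j(y_j,\hat w_j),
\]
where $J_j$ is computed from the model bid by $j$. Under truthful bidding the expected payment is $p_i^{\tau_i}+f_i$. Since $\E|z|\le\|z\|$, all claims other than the equilibrium property follow from the earlier theorems.

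Suppose the others are truthful. Agent $i$ cannot affect $\tau_i$, $f_i$ or $V_i^{\tau_i}(0)$. Under any strategy that does not lead to abstention, $y$ is causal and balanced, and the agent's expected net utility is
\[
\E\sum_j\Big[J_j(y_j,w_j)-\frac{\tau_i}2|y_j|^2\Big]-V_i^{\tau_i}(0)-f_i.
\]
The expectation is $-\infty$ if $y$ is not square integrable. Otherwise it is at most the optimal taxed welfare for the true models. Truthful bidding attains this bound, or leads to abstention when that is available and better.
\end{proof}

\section{Optimality of the Rate}\label{low}

Say that an agent is \emph{affected} at a profile if its allocation differs from its efficient one, or if its net utility is negative. Mechanisms in this section are assumed to be measurable.

\begin{theorem}\label{thmlow}
Consider either the quadratic market of Example \ref{ex}, or the market with unit bids in which $N/2$ buyers and $N/2$ sellers have independent values uniform on $[0,1]$. Let $N$ be sufficiently large. Every surely IC mechanism, with or without a reserve, violates at least one of EF, IR and BB with probability at least $1/(200N)$. If at most $h\ge1$ agents are affected at any profile, this probability is at least $1/(200h)$.
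\end{theorem}

\begin{proof}
It suffices to prove the second statement for each outcome of the lottery. Let $U_i$ be the net utility of agent $i$, and let $u_i^*$ be its efficient allocation. Fix the values $\theta_{-i}$ of the others. Let $\eta_i=\eta_i(\theta_{-i})$ be the measure of the set of $\theta_i$ at which $i$ is affected. We claim that
\begin{equation}\label{line}
U_i\ge m_i-3\eta_i\quad\text{wherever $i$ is not affected.}
\end{equation}

By IC, $U_i$ is convex in $\theta_i$ with subgradient $u_i$. So $u_i$ is nondecreasing, and increments of $U_i$ are integrals of $u_i$. The same relation holds between $m_i$ and $u_i^*$, and $|u_i^*|\le1$. Moreover, $m_i$ vanishes at some $z\in[0,1]$. We may take $z=0$ for a buyer, $z=1$ for a seller, and the average of the other values in the quadratic market.

Let $x$ be a value at which $i$ is not affected, and let $\zeta>0$. There is such a value $x'$ within $\eta_i+\zeta$ of $z$. At that point $U_i(x')\ge0$ and $m_i(x')\le\eta_i+\zeta$. Between $x$ and $x'$, monotonicity gives $|u_i|\le1$, and $u_i=u_i^*$ outside a set of measure $\eta_i$. Hence
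\[
U_i(x)-m_i(x)\ge U_i(x')-m_i(x')-2\eta_i\ge-3\eta_i-\zeta,
\]
which proves \eqref{line}.

Let $\Gamma$ be the event that EF, IR and BB all hold, and let $\psi=1-\Pr[\Gamma]$. Apart from a null set of ties, nobody is affected on $\Gamma$, and there $\sum_iU_i\le W$. So \eqref{line} gives $D\le3\sum_i\eta_i$ on $\Gamma$. The quantity $\E\sum_i\eta_i$ is the expected number of affected agents, which is at most $h\psi$. Therefore
\[
\E[D\,\mathbf 1_\Gamma]\le3h\psi.
\]

In both markets $D\ge0$, and $\Pr[D\ge1/32]\ge1/2$ for large $N$. For the quadratic market this follows from Example \ref{ex}. For unit bids with $n=N/2$, the deficit is $k$ times the spacing between the two middle values. This spacing exceeds $1/(8n)$ with probability $(1-1/(8n))^{2n}\ge3/4$, and $k\ge n/4$ with probability at least $3/4$ when $n\ge16$. It follows that $(1/2-\psi)/32\le3h\psi$, so $\psi\ge1/(200h)$.
\end{proof}

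Taking $h=2M$ shows that the rate $1/M$ in Theorem \ref{thmunit} is optimal for every $M\le n$, among IC and IR mechanisms that depart from efficiency only by dropping at most $M$ trades. Taking $h=2$ gives the statement about McAfee's auction in the introduction. In Example \ref{ex}, we have $W\ge N/48$ except with exponentially small probability. So the rate $1/N$ in Theorems \ref{thmres} and \ref{thmgroves} cannot be improved either, even by an ISO that knows the prior.

\section{Concluding Remarks}\label{con}

In the large markets considered here, incentive compatibility, individual rationality, budget balance and exact efficiency can hold together except with probability $O(1/N)$, and no smaller order is possible in general. The deficit can be assigned to agents who can afford it, although no agent's fee depends on its own bid.

These results concern the probability of exact efficiency. They do not improve the known rates for the expected welfare lost, since the rare failures can be costly. The constants are large, the ISO may keep a surplus, and no claim is made about coalitions. For stochastic agents we obtain an ex-post equilibrium, and we do not address the conjectures of \cite{mk} on dominance.

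The main question left open is whether Theorem \ref{thmres} needs the reserve. Theorem \ref{thmunit} shows that unit bids do not. For general concave utilities, we can dispense with the reserve only by letting individual rationality, rather than efficiency, be the property that rarely fails.

\end{document}
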